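# THE SLOPE ERROR OF INEXACT CUTTING PLANES FOR LIPSCHITZ WEAKLY CONVEX FUNCTIONS

Claude

*Autonomous unpublished manuscript*

**Abstract.** The inexact redistributed proximal bundle method assumes that every computed slope is close to a true subgradient at the trial point. An $\varepsilon$-optimal solution of an inner maximization problem need not give such a slope. We determine the cost of closing this gap for globally $L$-Lipschitz, $\rho$-weakly convex functions on $\mathbb R^n$, when the point may be moved by at most $R$. At a uniformly random point, all slopes of $\varepsilon$-accurate cuts are $\theta$-accurate with probability at least $(1-2\varepsilon(\rho+L/R)/\theta^2)_+^n$. This bound is exact as $R\to\infty$ if $L>\theta\sqrt n/2$. With $Q$ adaptive oracle calls, the minimax slope error is asymptotic to
$$\sqrt{\frac{2\varepsilon(\rho+L/R)}{1-Q^{-2/n}}}$$
as $n\to\infty$, provided that this quantity is $o(L)$ and $Q$ is superpolynomial in $n(1+LR/\varepsilon)$. The upper bound is attained by a deterministic ascent method that uses only function values. The lower bound holds for all randomized methods.

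*Key words and phrases.* Nonsmooth optimization, inexact information, bundle method, lower-$C^2$ function, approximate subdifferential, oracle complexity.

## 1. Introduction

Huang, Niu, Lin, Yin and Yuan [11] study the minimization of a lower-$C^2$ function $f$ by a redistributed proximal bundle method. As in [8], the oracle at a trial point $x^j$ must return a pair with
$$|f^j-f(x^j)|\le\kappa,\qquad g^j\in\partial f(x^j)+B_\theta(0).\tag{1}$$
The radius $\theta$ is also the stationarity tolerance in their convergence theorems. Three of their motivating examples have the form $f=\sup_i f_i$ with smooth pieces.

**Example 1** (Maximum eigenvalue). For $f(x)=\lambda_{\max}(A(x))$, the pieces are $\langle v,A(x)v\rangle$ with $|v|=1$.

**Example 2** (Sum of Euclidean norms). For $f(x)=\sum_i|\varphi_i(x)|$, the pieces are $\sum_i\langle w_i,\varphi_i(x)\rangle$ with $|w_i|\le1$.

**Example 3** (Minimax problems). Here the pieces are given directly.

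Suppose that every $f_i+\frac\rho2|\cdot|^2$ is convex, and that an inner solver finds $i$ with $f_i(x)\ge f(x)-\varepsilon$. Then $(\phi,g)=(f_i(x),\nabla f_i(x))$ satisfies
$$\phi\ge f(x)-\varepsilon,\qquad f(y)\ge\phi+\langle g,y-x\rangle-\tfrac\rho2|y-x|^2\quad\text{for all }y.\tag{2}$$
We call any pair satisfying (2) an *$\varepsilon$-cut* at $x$. For $\rho=0$ this is the usual information of inexact convex bundle methods [12, 15].

An $\varepsilon$-cut need not satisfy (1) with a small $\theta$. For $f=L|\cdot|$ on $\mathbb R$ and $0<x\le\varepsilon/(2L)$, the solver may return the slope $-L$. This leads to our question: *how large is the set on which $\varepsilon$-cuts violate (1), and how well can any method produce a pair satisfying (1) at a known nearby point?*

For globally $L$-Lipschitz, $\rho$-weakly convex functions we give three answers.

- Along every line, the mean square of the one-sided slope error is exactly $2\rho\varepsilon$, whatever the function (Theorem 4.1).
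- The exceptional set fills at most a fraction $1-(1-2\varepsilon(\rho+L/R)/\theta^2)_+^n$ of a ball of radius $R$. The limit as $R\to\infty$ is the exact minimax value if $L>\theta\sqrt n/2$ (Theorem 4.2).
- With $Q$ calls, the best slope error at a known point of that ball is asymptotic to
$$\Theta(Q):=\sqrt{\frac{2\varepsilon(\rho+L/R)}{1-Q^{-2/n}}}\tag{3}$$
when $n\to\infty$, $\Theta(Q)=o(L)$, and $Q$ is superpolynomial in $n(1+LR/\varepsilon)$. A lower bound with absolute constants holds for every $Q$ and every $n\ge4$ (Theorem 4.5).

For $\ln Q=o(n)$, formula (3) reads $\Theta(Q)^2\sim n\varepsilon(\rho+L/R)/\ln Q$. Thus the factor $n$ paid by one random call can be removed only with exponentially many calls.

Bundle methods with inexact slopes for nonconvex functions are analyzed in [8, 11, 14], where the error model is an assumption. For convex $f$, the Brøndsted–Rockafellar theorem [5] places the slope of an $\varepsilon$-cut within $\theta$ of a subgradient at some point within distance $\varepsilon/\theta$. That point is not known. Related dimension-free comparisons of subdifferential graphs appear in [7], and the failure of uniform comparisons at the same point is studied in [19]. The closest volume estimate we know is due to Carlier, Delalande and Mérigot [6]. It concerns the set where a Lipschitz convex function has a large local subdifferential diameter, and its constant is exponential in $n$. Theorem 4.2 gives a constant linear in $n$. For smooth functions, gradient estimation from noisy values is treated in [2].

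Several of our tools are borrowed. The touching argument in Lemma 2.3 is classical; see the rolling theorem in [17] and its use in [1]. A discrete counterpart is Ta-Shma's proof of the isolation lemma [18]. Maximizing a function minus a paraboloid is the idea of the smooth variational principle [3]. Polling and cosine measures come from direct search [13], and the ratio $n/\ln Q$ is familiar from the approximation of radii of convex bodies [4]. Hiding a perturbation below the oracle error is a standard device in lower bounds, as in [16]. To our knowledge, the identity (5), the exact extremal values and the law (3) are new.

Section 2 contains the definitions and three lemmas. Section 3 states the ascent algorithm. Section 4 proves the main results, first for one call and then for many.

## 2. Preliminaries

Write $B_r(x)$ for the closed Euclidean ball and $a_+=\max\{a,0\}$. Fix $\varepsilon,L,R>0$ and $\rho\ge0$.

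**Assumption 2.1.** *The function $f:\mathbb R^n\to\mathbb R$ is $L$-Lipschitz, and $F:=f+\frac\rho2|\cdot|^2$ is convex.*

This assumption is in force throughout. For $\lambda\ge0$, let
$$\partial^\lambda f(x):=\{g:\ f(y)\ge f(x)-\lambda+\langle g,y-x\rangle-\tfrac\rho2|y-x|^2\ \text{ for all }y\}.$$
This set equals $\partial_\lambda F(x)-\rho x$, where $\partial_\lambda$ is the approximate subdifferential of convex analysis. In particular $\partial^0f=\partial f$, and $\partial^\varepsilon f(x)$ is the set of slopes of $\varepsilon$-cuts at $x$. The *slope error* is
$$\omega(x):=\max\{\operatorname{dist}(g,\partial f(x)):\ g\in\partial^\varepsilon f(x)\}.$$

For a unit vector $u$, put
$$f'_\lambda(x;u):=\max_{g\in\partial^\lambda f(x)}\langle g,u\rangle,\qquad \sigma_u(x):=f'_\varepsilon(x;u)-f'_0(x;u).$$
Testing the definition at $y=x+\tau u$ and optimizing over $\tau>0$ gives the upper bound in
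$$-L\le f'_\lambda(x;u)\le L+\sqrt{2\rho\lambda}.\tag{4}$$
The lower bound follows from $\partial f(x)\subset\partial^\lambda f(x)$.

The pointwise behavior of such approximate derivatives as $\varepsilon\downarrow0$ is studied in [9]. The next identity holds at a fixed $\varepsilon$.

**Lemma 2.2.** *For every $x$, every unit vector $u$ and every $T>0$,*
$$\int_0^T\sigma_u(x+su)^2\,ds=2\rho\varepsilon T+2\int_0^\varepsilon\big[f'_\lambda(x+Tu;u)-f'_\lambda(x;u)\big]\,d\lambda.\tag{5}$$

*Proof.* Let $\psi(s)=F(x+su)$. By [10, Theorem XI.2.1.1], the support function of $\partial_\lambda F(x+su)$ in the direction $u$ equals
$$G_\lambda(s):=\inf_{\tau>0}\frac{\psi(s+\tau)-\psi(s)+\lambda}{\tau}.$$
Hence $G_\lambda(s)=f'_\lambda(x+su;u)+\rho\langle x,u\rangle+\rho s$. For $p\in\mathbb R$, define
$$\Gamma(s,p):=\sup_{\tau\ge0}\,[\psi(s)-\psi(s+\tau)+p\tau].$$
Then $\Gamma(s,p)\le\lambda$ if and only if $p\le G_\lambda(s)$.

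Fix $p$ and put $k(s)=\psi(s)-ps$, so that $\Gamma(s,p)=k(s)-\inf_{s'\ge s}k(s')$. Since $k$ is convex, there are two cases. Either $\Gamma(\cdot,p)\equiv+\infty$, or $\Gamma(\cdot,p)$ is locally Lipschitz with derivative $-(p-\psi'(s))_+$ almost everywhere. In both cases,
$$\min\{\varepsilon,\Gamma(0,p)\}-\min\{\varepsilon,\Gamma(T,p)\}=\int_0^T(p-\psi'(s))_+\,\mathbf 1_{\{p\le G_\varepsilon(s)\}}\,ds.$$
Also $\Gamma(\cdot,p)$ is nonincreasing, so the left side equals $\int_0^\varepsilon\mathbf 1_{\{G_\lambda(0)<p\le G_\lambda(T)\}}\,d\lambda$. Integrating over $p$ and using Tonelli's theorem, we obtain
$$\int_0^\varepsilon[G_\lambda(T)-G_\lambda(0)]\,d\lambda=\frac12\int_0^T(G_\varepsilon(s)-\psi'(s))^2\,ds.$$
This is (5). □

For $t>0$, let $A_t$ be the set of points $x$ for which some vector $p$ satisfies
$$F(z)\le F(x)+\langle p,z-x\rangle+\tfrac t2|z-x|^2\quad\text{for all }z.\tag{6}$$
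Convexity forces $F$ to be differentiable at $x$ with $\nabla F(x)=p$. The set $A_t$ is closed, because subgradients of $F$ are locally bounded.

**Lemma 2.3.** *The following statements hold.*

*(i) If $x\in A_t$, then $\omega(x)\le\sqrt{2t\varepsilon}$.*

*(ii) If $x\in A_t$ and $v\in\partial F(z)$, then $|v-\nabla F(x)|\le2t|z-x|$.*

*(iii) The set $A_t$ fills at least a fraction $(1-(\rho+L/R)/t)_+^n$ of every ball of radius $R$.*

*Proof.* (i) If $v\in\partial_\varepsilon F(x)$, then (6) gives
$$\langle v-\nabla F(x),z-x\rangle-\tfrac t2|z-x|^2\le\varepsilon\quad\text{for all }z.$$
Maximize over $z$.

(ii) Compare the affine minorant $F(z)+\langle v,\cdot-z\rangle$ with the majorant (6) at the point $x+(v-\nabla F(x))/t$. This yields
$$F(x)-F(z)-\langle v,x-z\rangle\ge\frac1{2t}|v-\nabla F(x)|^2.\tag{7}$$
By convexity, the left side is at most $\langle v-\nabla F(x),z-x\rangle$. The claim follows.

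(iii) We may assume that the ball is centered at $0$ and that $t>\rho+L/R$. For $x,z\in A_t$, adding (7) to the same inequality with $x,z$ exchanged gives
$$\langle\nabla F(x)-\nabla F(z),x-z\rangle\ge\tfrac1t|\nabla F(x)-\nabla F(z)|^2.$$
Therefore $Y(x):=x-\nabla F(x)/t$ is $1$-Lipschitz on $A_t$.

Let $|y|\le R':=R(1-(\rho+L/R)/t)$. Since $t>\rho$, the function $F-\frac t2|\cdot-y|^2$ has a maximizer $x$. Then (6) holds with $p=t(x-y)$, so $x\in A_t$ and $Y(x)=y$. Moreover $(t-\rho)x=ty+\nabla f(x)$, which gives $|x|\le R$. Thus $Y(A_t\cap B_R(0))\supset B_{R'}(0)$. A $1$-Lipschitz map does not increase volume, and (iii) follows. □

The *cosine measure* of a finite set $\mathcal U$ of unit vectors is
$$\chi(\mathcal U):=\min_{|v|=1}\max_{u\in\mathcal U}\langle v,u\rangle.$$
We need a standard covering estimate.

**Lemma 2.4.** *For $n\ge2$ and $1/n\le c<1$, there is a set $\mathcal U$ with*
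$$|\mathcal U|\le6n^3(1-c^2)^{-n/2},\qquad\chi(\mathcal U)\ge(1-1/n)c.$$

*Proof.* Let $b_n$ be the volume of the unit ball in $\mathbb R^n$, so $b_n\le2b_{n-1}$. The cap $\{u:\langle u,v\rangle\ge c\}$ projects onto an $(n-1)$-dimensional ball of radius $\sqrt{1-c^2}$. Its normalized area is therefore at least $(1-c^2)^{n/2}/(2n)$.

Choose an $n^{-2}$-net of the sphere with at most $(3n^2)^n$ points. Draw $\lceil5n^3(1-c^2)^{-n/2}\rceil$ independent uniform unit vectors. The probability that the cap around some net point contains none of them is at most $(3n^2)^ne^{-5n^2/2}<1$. Some draw thus has cosine measure at least $c-n^{-2}\ge(1-1/n)c$. □

## 3. Algorithm statement

An *$\varepsilon$-cut oracle* returns an arbitrary pair satisfying (2) at each requested point. A *$Q$-call method* is given $x^0,n,\rho,L,\varepsilon,R$. It makes at most $Q$ adaptive, possibly randomized calls anywhere in $\mathbb R^n$, and returns a pair $(x,g)$. It *succeeds at level $\theta$* if
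$$|x-x^0|\le R,\qquad g\in\partial f(x)+B_\theta(0).$$
Let $\theta^*(Q)$ be the infimum of the levels at which some $Q$-call method succeeds with probability at least $1/2$, for every $f$ satisfying Assumption 2.1 and every $\varepsilon$-cut oracle.

Proximal steps tend to approach kinks. The following method moves away from them, by approximately maximizing $f$ minus a paraboloid.

**Algorithm 3.1** (Proximal ascent with inexact values)

**Step 1** (Input and initialization). Choose $\theta>0$, $\delta\in(0,1]$ and a finite set $\mathcal U$ of unit vectors. Set
$$h=\frac{L+\theta}R,\qquad t=\rho+h,\qquad s=\sqrt{\frac{2(1+\delta)\varepsilon}t}.$$
Put $\hat x=x^0$, and let $\hat\phi$ be the oracle value there.

**Step 2** (Polling). For each $u\in\mathcal U$, obtain an oracle value $\phi_u$ at $\hat x+su$.

**Step 3** (Serious step test). If some $u$ satisfies
$$\phi_u-\tfrac h2|\hat x+su-x^0|^2>\hat\phi-\tfrac h2|\hat x-x^0|^2+\delta\varepsilon,\tag{8}$$
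replace $(\hat x,\hat\phi)$ by $(\hat x+su,\phi_u)$ and return to Step 2.

**Step 4** (Output). Return $\hat x$ and $\hat g=h(\hat x-x^0)$.

**Remark 3.2.** The algorithm never reads the slopes of the cuts, and test (8) is unchanged if a constant is added to all values. It therefore also applies to the values in (1), with $\varepsilon=2\kappa$.

## 4. Asymptotic analysis

We first study the slope error at typical points, and then what adaptive calls can add.

### 4.1. One oracle call

**Theorem 4.1.** *Let Assumption 2.1 hold.*

*(i) For every $x$ and every unit vector $u$,*
$$\lim_{T\to\infty}\frac1T\int_0^T\sigma_u(x+su)^2\,ds=2\rho\varepsilon.$$

*(ii) If $X_T$ is uniform on $[-T,T]^n$, then*
$$2\rho\varepsilon\le\liminf_{T\to\infty}\mathbb E\,\omega(X_T)^2\le\limsup_{T\to\infty}\mathbb E\,\omega(X_T)^2\le4n\rho\varepsilon.$$
*When $L$ is unrestricted, both bounds are best possible in every dimension.*

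*Proof.* By (4), the last term of (5) has absolute value at most $2\varepsilon(2L+\sqrt{2\rho\varepsilon})$. This proves (i), with a convergence rate independent of the line.

At a point of differentiability, the $i$th coordinate of $g-\nabla f(x)$ lies in $[-\sigma_{-e_i}(x),\sigma_{e_i}(x)]$ for every $g\in\partial^\varepsilon f(x)$. Hence, almost everywhere,
$$\sigma_{e_1}^2\le\omega^2\le\sum_{i=1}^n(\sigma_{e_i}^2+\sigma_{-e_i}^2).$$
Integration along coordinate lines gives the bounds in (ii). The function $f=0$ attains the lower one.

For the upper one we may assume $\rho>0$. Consider
$$f_a(x)=-\tfrac\rho2\operatorname{dist}(x,a\mathbb Z^n)^2,\qquad F_a(x)=\rho\max_{z\in a\mathbb Z^n}\big(\langle z,x\rangle-\tfrac12|z|^2\big).\tag{9}$$
The function $f_a$ is periodic and $(\rho a\sqrt n/2)$-Lipschitz.

Let $D(x)=\min_i\operatorname{dist}(x_i,a\mathbb Z+a/2)$, and suppose $D(x)>0$. The affine piece across the nearest facet lies $\rho aD(x)$ below $F_a(x)$, and its slope differs from $\nabla F_a(x)$ by a vector of length $\rho a$. Convex combinations of this piece and the active piece give
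$$\omega(x)\ge\min\{\rho a,\ \varepsilon/D(x)\}.\tag{10}$$
For $x$ uniform on a period cell,
$$\mathbb P(D>d)=(1-2d/a)_+^n.\tag{11}$$
With the substitution $y=\rho aD$, the mean of $\omega^2$ is therefore at least
$$2n\rho\int_0^{\rho a^2/2}\min\{1,\varepsilon/y\}^2\Big(1-\frac{2y}{\rho a^2}\Big)^{n-1}dy.$$
By monotone convergence, this tends to $4n\rho\varepsilon$ as $a\to\infty$. □

**Theorem 4.2.** *Let $\theta>0$.*

*(i) If Assumption 2.1 holds and $X$ is uniform on a ball of radius $R$, then*
$$\mathbb P(\omega(X)\le\theta)\ge\Big(1-\frac{2\varepsilon(\rho+L/R)}{\theta^2}\Big)_+^n.\tag{12}$$

*(ii) If $L>\theta\sqrt n/2$, then*
$$\sup_X\inf_f\mathbb P(\omega(X)\le\theta)=\Big(1-\frac{2\rho\varepsilon}{\theta^2}\Big)_+^n,$$
*where $X$ ranges over all random vectors and $f$ over all functions satisfying Assumption 2.1.*

*(iii) If $\rho=0$ and $X$ is as in (i), then for all $r,\alpha>0$,*
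$$\mathbb P\big(\operatorname{diam}\partial f(B_r(X))>\alpha\big)\le\frac{4nLr}{\alpha R}.$$

*Proof.* For (i), use Lemma 2.3(i) and (iii) with $t=\theta^2/(2\varepsilon)$. For (iii), use Lemma 2.3(ii) and (iii) with $t=\alpha/(4r)$, together with Bernoulli's inequality.

In (ii), the inequality "$\ge$" follows from (12) as $R\to\infty$. This settles the case $\rho=0$. For $\rho>0$, fix $X$ and choose $a$ with $\theta<\rho a\le2L/\sqrt n$. Translate $f_a$ by an independent vector that is uniform on a period cell. By (10) and (11),
$$\mathbb P(\omega(X)\le\theta)\le\mathbb P\Big(D>\frac\varepsilon{\rho a}\Big)=\Big(1-\frac{2\rho\varepsilon}{(\rho a)^2}\Big)_+^n.$$
Some fixed translate satisfies the same bound. Now let $\rho a\downarrow\theta$. □

Part (iii) is the estimate with linear dependence on $n$ that was compared with [6] in the introduction.

Theorem 4.2 also bears on the boundedness of the convexification parameter assumed in [8, 11]. Suppose that an oracle $x\mapsto(f^x,g^x)$ has value errors at most $\kappa$. Suppose further that one $\eta\ge\rho$ makes its convexified linearization errors nonnegative for *all* pairs of points. This is stronger than boundedness along one run. Then
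$$f(y)\ge f^x-\kappa+\langle g^x,y-x\rangle-\tfrac\eta2|y-x|^2\quad\text{for all }x,y,$$
so $(f^x-\kappa,g^x)$ is a $2\kappa$-cut with parameter $\eta$. By (12), the slope errors of this oracle exceed $\theta$ on at most a fraction $4n\kappa(\eta+L/R)/\theta^2$ of any ball of radius $R$. For such oracles the two errors in (1) are not independent.

### 4.2. Many oracle calls

Put $M:=1+LR/\varepsilon$.

**Theorem 4.3.** *Let Assumption 2.1 hold, and suppose that $\chi(\mathcal U)\,\theta\ge\sqrt{2(1+\delta)\varepsilon t}$, with $t$ as in Step 1. Then Algorithm 3.1 stops after at most $1+|\mathcal U|(1+M/\delta)$ calls. Its output satisfies*
$$|\hat x-x^0|\le R,\qquad\partial f(\hat x)\subset B_\theta(\hat g).$$

*Proof.* The quantity $\hat\phi-\frac h2|\hat x-x^0|^2$ is initially at least $f(x^0)-\varepsilon$. It never exceeds $f(x^0)+L^2/(2h)\le f(x^0)+LR/2$. Each serious step increases it by more than $\delta\varepsilon$. There are thus at most $M/\delta$ serious steps, which gives the count.

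At termination, (8) fails for every $u\in\mathcal U$. Hence
$$f(\hat x+su)\le\phi_u+\varepsilon\le\hat\phi+s\langle\hat g,u\rangle+\tfrac h2s^2+(1+\delta)\varepsilon.$$
For any $v\in\partial f(\hat x)$, weak convexity and $\hat\phi\le f(\hat x)$ give
$$f(\hat x+su)\ge\hat\phi+s\langle v,u\rangle-\tfrac\rho2s^2.$$
Subtracting, we find
$$\langle v-\hat g,u\rangle\le\frac{ts}2+\frac{(1+\delta)\varepsilon}s=\sqrt{2(1+\delta)\varepsilon t}.$$
This holds for all $u\in\mathcal U$, so $|v-\hat g|\le\theta$. Finally $h|\hat x-x^0|=|\hat g|\le L+\theta$, which gives $|\hat x-x^0|\le R$. □

For example, take $\mathcal U=\{\pm e_i\}$ and $\delta=1$. Then $O(nM)$ calls suffice whenever $\theta^2\ge4n\varepsilon(\rho+(L+\theta)/R)$.

The lower bound hides a random family of kinks just above a smooth function.

**Theorem 4.4.** *Let $0<r<L/3$ and $\mu,\theta>0$, and put $t=\rho+(L-3r)/R$. For every $Q$-call method, there are a coercive $f$ satisfying Assumption 2.1 and a deterministic $\varepsilon$-cut oracle for which the probability of success at level $\theta$ is at most*
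$$e^{-\mu}+\mu\Big(\frac\theta r\Big)^n+\mu Q\Big(1-\frac{2\varepsilon t}{r^2}\Big)_+^{n/2}.\tag{13}$$

*Proof.* Take $x^0=0$, and put $h=(L-3r)/R$, $d=r/t$ and $S=R+2d$. Define
$$f_0(x)=\begin{cases}\frac h2|x|^2,&|x|\le S,\\[2pt] hS|x|-\frac h2S^2,&|x|>S.\end{cases}$$
This function is convex, coercive and $C^1$. Its Lipschitz constant is $hS=L-3r+2rh/t\le L-r$.

Let $Z$ be a Poisson point process on $\{|z|<R+d\}$ with constant intensity $\mu/\operatorname{vol}B_d(0)$. Set
$$f_Z(x)=f_0(x)+\tfrac t2\big(d^2-\operatorname{dist}(x,Z)^2\big)_+,$$
with $f_Z=f_0$ if $Z$ is empty.

*The function is admissible.* The added term is a maximum of $r$-Lipschitz functions, so $f_Z$ is $L$-Lipschitz. On $\{|x|<S\}$ we have
$$f_Z(x)+\tfrac\rho2|x|^2=\max\Big\{\tfrac t2|x|^2,\ \max_{z\in Z}\big[t\langle z,x\rangle+\tfrac t2(d^2-|z|^2)\big]\Big\},$$
which is convex. Since $Z$ is almost surely finite, every point with $|x|\ge S$ has a neighborhood on which $f_Z=f_0$. Thus $f_Z+\frac\rho2|\cdot|^2$ is locally convex on $\mathbb R^n$, and hence convex.

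*The oracle.* If $f_Z(y)-f_0(y)\le\varepsilon$, return $(f_0(y),\nabla f_0(y))$. This is an $\varepsilon$-cut, because $f_0$ is convex and $f_0\le f_Z$. Otherwise return $f_Z(y)$ and the subgradient of least norm. The second case requires
$$\operatorname{dist}(y,Z)^2<d^2\Big(1-\frac{2\varepsilon t}{r^2}\Big).$$
For a fixed $y$, its probability is at most $\mu(1-2\varepsilon t/r^2)_+^{n/2}$.

*The success probability.* Run the method with the same random seed, answering every call by the exact data of $f_0$. The queries and the output $(x,g)$ of this auxiliary run are independent of $Z$. By a union bound, the actual run differs from it with probability at most the last term of (13).

Condition on the auxiliary output. We may assume $|x|\le R$, since otherwise it fails. With probability $1-e^{-\mu}$, some point of $Z$ lies at distance less than $d$ from $x$. In that case the nearest point $z$ is almost surely unique, and
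$$\partial f_Z(x)=\{hx+t(z-x)\}.$$
Success then requires a point of $Z$ in the ball of radius $\theta/t$ centered at $x+(g-hx)/t$. This has probability at most $\mu(\theta/r)^n$.

The success probability averaged over $Z$ is therefore at most (13). Some realization of $Z$ satisfies the same bound. □

We now combine the bounds. Recall $\Theta$ from (3), which is defined for every real argument greater than $1$.

**Theorem 4.5.** *The minimax slope error has the following properties.*

*(i) For $n\ge4$ and every integer $Q\ge1$,*
$$\min\Big\{\frac L{12},\frac{\Theta(10Q)}3\Big\}\le\theta^*(Q)\le\min\{L,\Theta(\sqrt2)\}.$$
*In particular, $\theta^*(1)$ is within absolute constant factors of $\min\{L,\sqrt{n\varepsilon(\rho+L/R)}\}$.*

*(ii) Let $n\to\infty$, with $\rho,L,R,\varepsilon,Q$ allowed to depend on $n$. If*
$$\frac{\Theta(Q)}L\to0\qquad\text{and}\qquad\frac{\ln Q}{\ln(nM)}\to\infty,$$
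*then $\theta^*(Q)/\Theta(Q)\to1$. The upper bound is attained by Algorithm 3.1.*

*Proof.* (i) The output $(x^0,0)$ succeeds at level $L$. By (12), one call at a uniform point of $B_R(x^0)$ succeeds at level $\Theta(\sqrt2)$ with probability at least $1/2$.

For the lower bound, apply Theorem 4.4 with
$$\mu=2,\qquad r=\min\{L/6,\ \Theta(10Q)/\sqrt2\},\qquad\theta=r/2.$$
Then $t\ge\frac12(\rho+L/R)$, so $2\varepsilon t/r^2\ge1-(10Q)^{-2/n}$. The bound (13) is at most $e^{-2}+\frac18+\frac15<\frac12$. Hence $\theta^*(Q)\ge r/2$, which gives the stated inequality. The assertion about $\theta^*(1)$ follows because $1-b^{-2/n}$ is of order $1/n$ for each fixed $b>1$.

(ii) Fix $\tau\in(0,1)$ and write $q=Q^{-2/n}$. The estimates below hold for all sufficiently large $n$.

For the upper bound, let $c^2=1-q^{1-\tau}$. By concavity, $c^2\ge(1-\tau)(1-q)$, and in particular $c\ge1/n$. Take $\mathcal U$ from Lemma 2.4, with $\delta=1/n$ and $\theta=\Theta(Q)/(1-\tau)$. Then
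$$\chi(\mathcal U)^2\theta^2\ge\frac{(1-1/n)^2}{1-\tau}\,2\varepsilon(\rho+L/R),\qquad t\le(1+\theta/L)(\rho+L/R).$$
Since $\theta/L\to0$, the hypothesis of Theorem 4.3 holds. The number of calls is at most
$$3nM|\mathcal U|\le18n^4M\,Q^{1-\tau}\le Q.$$
Thus $\theta^*(Q)\le\Theta(Q)/(1-\tau)$.

For the lower bound, apply Theorem 4.4 with $\mu=n$, $r=(1-\tau)\Theta(Q)$ and $\theta=(1-\tau)r$. Since $r/L\to0$,
$$\frac{2\varepsilon t}{r^2}\ge\frac{1-3r/L}{(1-\tau)^2}(1-q)\ge(1+\tau)(1-q).$$
Bernoulli's inequality gives $(1-2\varepsilon t/r^2)_+\le q^{1+\tau}$. Consequently (13) is at most
$$e^{-n}+n(1-\tau)^n+nQ^{-\tau},$$
which tends to zero. Thus $\theta^*(Q)\ge(1-\tau)^2\Theta(Q)$. Letting $\tau\downarrow0$ completes the proof. □

Let $\Theta_\infty=\sqrt{2\varepsilon(\rho+L/R)}$ be the limit of (3) as $Q\to\infty$. Suppose that $n\ge4$ and that $\theta^*(Q)\le C\Theta_\infty<L/12$. Part (i) gives $1-(10Q)^{-2/n}\ge1/(9C^2)$, and therefore
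$$Q\ge\tfrac1{10}\exp\big(n/(18C^2)\big).$$
Coming within a constant factor of the dimension-free accuracy thus takes exponentially many calls. This holds even for convex functions, since $\rho=0$ is allowed.

## 5. Conclusion

For globally Lipschitz weakly convex functions, inexact inner maximization does yield the information (1), once the evaluation point is allowed to move. One random call gives a slope error of order $\sqrt{n\varepsilon(\rho+L/R)}$ with constant probability. In the regime of Theorem 4.5(ii), further calls improve it exactly according to (3), and the optimal method needs only the values.

These results concern the oracle. We do not prove convergence of a bundle method whose trial points are displaced in this way. The exact constant in $\theta^*(Q)$ also remains open when $Q$ is polynomial in $nM$, or when the slope error is comparable to $L$.
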